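# A short proof of the oracle property of penalized least squares for single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peng and Huang (2011) stated an oracle property for nonconcave penalized least squares in a single index model of fixed dimension, with the link estimated by local linear regression. We give a short, self-contained proof for bounded covariates, an index density bounded away from zero and errors with four moments. It covers their whole bandwidth range and every root-$n$ consistent local minimizer. We put their design and penalty conditions in a precise form, correct their bias term, and add the hypothesis that the derivative of the kernel has bounded variation. Some hypothesis of this kind is needed: we construct a continuously differentiable kernel for which root-$n$ consistent local minimizers need not be sparse.

*Keywords:* Local linear regression; Nemirovski's inequality; Oracle property; SCAD penalty; Single index model

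## 1. Introduction

The single index model $\mathrm E(y|X)=g(X^T\beta)$ extends linear regression by leaving the link $g$ unspecified, and fitting it requires only one-dimensional smoothing. Root-$n$ estimation of $\beta$ was studied by Ichimura (1993), Härdle et al. (1993) and Carroll et al. (1997), among others. When some covariates are irrelevant, one would also like the oracle property of Fan and Li (2001). This means that the null coefficients are estimated by exact zeros, and the others as accurately as in the true submodel.

Peng and Huang (2011, Theorems 3.1 and 3.2) stated this property for penalized least squares with a local linear estimate of the link, when $nh^3\to\infty$ and $nh^4\to0$. Their argument begins with a uniform stochastic expansion of the estimated link. It then analyses the criterion, its gradient and an estimating equation separately, taking several steps from Carroll et al. (1997). The closest other result is Theorem 2 of Liang et al. (2010), for the SCAD penalty. It allows larger bandwidths, but requires three derivatives of the link and a kernel with a Lipschitz second derivative. With four moments it also requires $nh^4/\log n\to\infty$, which excludes the range above.

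In this paper existence, sparsity and normality all follow from one estimate: near the true parameter, the residual sum of squares is a quadratic plus a function with a small Lipschitz constant. The smoother matrix reproduces linear functions, and differentiating that identity gives the leading term. The remainders are controlled by entrywise bounds on band matrices and a second moment inequality. We need no expansion or uniform convergence rate for the estimated link, no equivalent kernels, no separate treatment of the boundary, and no truncation or chaining.

Several ingredients are known. The reproducing identities are standard (Fan and Gijbels, 1996), and the form of the leading term goes back to Ichimura (1993) and Härdle et al. (1993). Calculations with smoother matrices appear in Speckman (1988) and in Peng and Huang (2011). Xu et al. (2026) also split the covariates in a kernel score into a conditional mean and a residual, and then condition on the indices. The moment inequality is Nemirovski's, in martingale form (Pinelis, 1994; Dümbgen et al., 2010). The penalty is handled along the lines of Fan and Li (2001).

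Our statement is not word for word that of Peng and Huang, and Section 3 lists the differences. The main one is that the derivative of the kernel is assumed to have bounded variation. We show that the assertion that root-$n$ consistent local minimizers must be sparse is false under their kernel condition alone.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their limits. Appendix A contains the whole proof of the oracle property. Appendix B concerns rougher kernels and is not used in that proof.

## 2. Penalized least squares with an estimated link

### 2.1. Model and penalty

Let $(X_i,\varepsilon_i)$, $i=1,\dots,n$, be independent copies of $(X,\varepsilon)$, with $X\in\mathbb R^p$ and $p$ fixed. We observe $X_i$ and
$$y_i=g(U_i)+\varepsilon_i,\qquad U_i=X_i^T\beta_0 .$$
Here $\beta_0=(\beta_{10},\dots,\beta_{p0})^T$ is a unit vector, $\beta_{10}>0$, and exactly the first $s$ coordinates are nonzero. For $x\in\mathbb R^p$, we write $x^{(1)}$ for its first $s$ coordinates and $x^{(2)}$ for the rest.

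The penalty $p_\lambda$ is nonnegative and continuous on $[0,\infty)$, differentiable on $(0,\infty)$, and zero at the origin. The main example is SCAD, for which $p_\lambda'(\theta)=\min\{\lambda,(a\lambda-\theta)_+/(a-1)\}$ with $a>2$.

### 2.2. Estimation criterion

Given $\beta$, a kernel $K$ and a bandwidth $h$, put
$$u_i=X_i^T\beta,\qquad d_{ij}=\frac{u_j-u_i}{h},\qquad \psi(d)=K(d)(1,d)^T,\qquad \Psi(d)=\psi(d)(1,d).$$
The local linear fits at $u_1,\dots,u_n$ form the vector $Sy$, where
$$S_{ij}=\frac1{nh}(1,0)H_i^{-1}\psi(d_{ij}),\qquad H_i=\frac1{nh}\sum_k\Psi(d_{ik}).\tag{2.1}$$
Since $\sum_jS_{ij}(1,d_{ij})=(1,0)$, we have
$$S\mathbf 1=\mathbf 1,\qquad Su=u.\tag{2.2}$$
The criterion of Peng and Huang is
$$Q(\beta)=L(\beta)+n\sum_{j=1}^pp_{\lambda_n}(|\beta_j|),\qquad L(\beta)=\|(I-S)y\|^2 .$$
Local minimizers are always taken on the sphere $\|\beta\|=1$.

## 3. Asymptotic properties

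### 3.1. Root-$n$ consistency and oracle property

Let $U=X^T\beta_0$, $m(u)=\mathrm E(X|U=u)$ and
$$W=\mathrm E\big[g'(U)^2\{X-m(U)\}\{X-m(U)\}^T\big].$$
Let $W_0$ be the leading $s\times s$ block of $W$, and define
$$b=\big(p'_{\lambda_n}(|\beta_{j0}|)\operatorname{sgn}\beta_{j0}\big)_{j\le s},\qquad \Sigma=\operatorname{diag}\big(p''_{\lambda_n}(|\beta_{j0}|)\big)_{j\le s},\qquad P=I-\beta_0^{(1)}\beta_0^{(1)T}.$$
The conditions are as follows.

- **(A)** The support $D$ of $U$ is a finite union of compact intervals, on which the density of $U$ is bounded away from zero and infinity.
- **(B)** $g''$ is bounded on $D$.
- **(C)** $X$ is bounded, $m$ has bounded variation on $D$, and the null space of $W$ is spanned by $\beta_0$.
- **(D)** $K$ is a symmetric Lipschitz density with bounded support.
- **(E)** $\mathrm E(\varepsilon|X)=0$, $\mathrm E(\varepsilon^2|X)=\sigma^2>0$ and $\mathrm E\varepsilon^4<\infty$.
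- **(F)** $nh^3\to\infty$ and $nh^4\to0$.
- **(G)** $b=O(n^{-1/2})$. For each $M$, $p''_{\lambda_n}(\theta)\to0$ uniformly over $\big|\theta-|\beta_{j0}|\big|\le Mn^{-1/2}$, $j\le s$.
- **(H)** $\sqrt n\lambda_n\to\infty$. For each $M$, $\liminf_n\inf_{0<\theta\le Mn^{-1/2}}p'_{\lambda_n}(\theta)/\lambda_n>0$.

Conditions (A)–(F) correspond to those with the same letters in Peng and Huang (2011). Condition (A) makes their positivity assumption precise, and is needed only at $\beta_0$. The rank condition in (C) follows from theirs, because $W\beta_0=0$ and they assume that $W$ is positive definite on a hyperplane not containing $\beta_0$.

Bounded variation of $m$ replaces their smoothness assumption on the density $f$ of $X$. Indeed, $m$ is the ratio of marginals of $xf(x)$ and $f(x)$. These marginals have bounded variation if $f$ is continuously differentiable on $\mathbb R^p$, or on a compact support with Lipschitz boundary.

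Conditions (G) and (H) are their penalty conditions, stated on the $n^{-1/2}$-neighbourhoods where their proof applies them. The printed pointwise versions would leave the penalty unrestricted on most of those neighbourhoods. SCAD satisfies (G) and (H) whenever $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

The added hypothesis is the following.

- **(D+)** $K'$ agrees almost everywhere with a function of bounded variation.

It holds for the triangular, Epanechnikov, biweight, triweight, tricube and cosine kernels.

**Theorem 3.1.** *Under (A)–(G) and (D+), with probability tending to one $Q$ has a local minimizer $\hat\beta$, and it can be chosen so that $\|\hat\beta-\beta_0\|=O_p(n^{-1/2})$.*

Condition (H) then forces exact zeros.

**Lemma 3.1.** *Assume (A)–(H) and (D+), and fix $M$. With probability tending to one, every local minimizer $\beta$ of $Q$ with $\|\beta-\beta_0\|\le Mn^{-1/2}$ has $\beta^{(2)}=0$.*

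**Theorem 3.2.** *Assume (A)–(H) and (D+). Every root-$n$ consistent sequence $\hat\beta$ of local minimizers of $Q$ has the following properties.*

(a) *Sparsity: $\Pr(\hat\beta^{(2)}=0)\to1$.*

(b) *Asymptotic normality:*
$$\sqrt n\Big\{(W_0+\Sigma)\big(\hat\beta^{(1)}-\beta_0^{(1)}\big)+\tfrac12Pb\Big\}\xrightarrow{d}N(0,\sigma^2W_0).$$

**Remark 1.** Peng and Huang print the bias term as $(W_0+\Sigma)(W_0+\Sigma)^-b$. With the Moore–Penrose inverse, their statement is equivalent to (b) whenever $\sqrt n\,b\to0$. In general the term must be $Pb/2$. The projection comes from the constraint and is present in their (A.41), and the factor $1/2$ comes from differentiating the squares in $L$.

For SCAD with $\lambda_n\to0$, both $b$ and $\Sigma$ vanish for large $n$. Since $\beta_0^T(\hat\beta-\beta_0)=O_p(1/n)$, part (b) then gives the oracle limit $N(0,\sigma^2W_0^-)$ for $\sqrt n(\hat\beta^{(1)}-\beta_0^{(1)})$.

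### 3.2. The kernel condition

Existence and normality survive without (D+), if the condition on $m$ holds uniformly near $\beta_0$.

**Proposition 3.1.** *Assume (A)–(H). Suppose that the total variation of $m_\beta(u)=\mathrm E(X|X^T\beta=u)$ is bounded uniformly over $\beta$ near $\beta_0$. Then the conclusion of Theorem 3.1 holds, with a local minimizer that satisfies Theorem 3.2(b) and $\hat\beta^{(2)}=o_p(n^{-1/2})$.*

Theorem 3.2(a) does not survive.

**Proposition 3.2.** *Let $p=2$, $\beta_0=(1,0)^T$ and $g(u)=u$. Let $X$ have density $(2\pi)^{-1}(1-\|x\|^2)^{-1/2}$ on the open unit disc, and let $\varepsilon$ be an independent symmetric random sign. Take $h$ satisfying (F), and SCAD with $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. There is a continuously differentiable kernel satisfying (D) such that, with probability tending to one along a subsequence, $Q$ has a local minimizer $(\cos\theta,\sin\theta)^T$ with $0<\theta<n^{-1/2}$.*

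In this example $X$ is the projection of a uniform point on the sphere in $\mathbb R^3$. For every unit $\beta$, the index $X^T\beta$ is uniform on $[-1,1]$ and $m_\beta(u)=u\beta$. Thus all the hypotheses of Proposition 3.1 hold.

## 4. Discussion

The proof explains the bandwidth range. Moving $\beta$ by $n^{-1/2}$ moves the arguments of the kernel by order $\delta=1/(\sqrt nh)$, and (F) says exactly that $\delta^2\ll h\ll\delta$. The first inequality makes the quadratic form in the errors negligible, and the second does the same for the smoothing bias.

We do not claim that (D+) is the weakest sufficient condition. Under (D) alone, Proposition 3.2 shows that a root-$n$ consistent local minimizer may fail to be sparse. We have not determined whether some other local minimizer is then exactly sparse. Proposition 3.1 gives only $o_p(n^{-1/2})$ for the null coefficients.

## Appendix A. Proof

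Fix $M$. Write $\beta=\beta_0+t/\sqrt n$ with $t\in T=\{t\in\mathbb R^p:\|t\|\le M\}$, and put $\delta=1/(\sqrt nh)$. Then
$$d_{ij}(t)=(U_j-U_i)/h+\delta(X_j-X_i)^Tt,$$
and (F) gives $h=o(\delta)$, $\delta^2=o(h)$ and $\delta=o(n^{-1/6})$. Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. The symbols $O$ and $o$ are entrywise and uniform in $t$. A subscript $0$ on an $n\times n$ matrix means $t=0$, and $\|\cdot\|_F$ is the Frobenius norm.

Let $\Omega_n$ be the event that every interval in $D$ of length $r\ge n^{-1/2}$ contains between $cnr$ and $Cnr$ of the $U_i$. Cut $D$ into $O(\sqrt n)$ cells of length between $n^{-1/2}/4$ and $n^{-1/2}/3$. By (A) and Chernoff's bound, each cell count is within a factor two of its mean, except with probability $2e^{-c\sqrt n}$. Hence $\Pr(\Omega_n)\to1$ for suitable constants. We work on $\Omega_n$, which depends only on the $U_i$.

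If $\varphi$ has bounded variation and $r\ge n^{-1/2}$, its oscillations satisfy
$$\sum_j\operatorname{osc}\big(\varphi,[U_j-r,U_j+r]\big)\le Cnr\,\mathrm{TV}(\varphi),\tag{A.1}$$
because no point lies in more than $Cnr$ of these intervals.

Say that an $n\times n$ matrix is $\mathcal B(r)$ if its $(i,j)$ entry is bounded in absolute value by
$$Cr(nh)^{-1}I(|U_i-U_j|\le Ch).$$
Its absolute row and column sums are then $O(r)$, and hence so is its operator norm. Its squared Frobenius norm is $O(r^2/h)$. The product of a $\mathcal B(r)$ matrix and a $\mathcal B(r')$ matrix is $\mathcal B(rr')$.

Fix a coordinate vector $v$, put $z_i=X_i^Tv$, and let a dot denote differentiation in $t$ along $v$. From (2.1),
$$\dot S_{ij}=\frac{\delta}{nh}(1,0)H_i^{-1}\Big\{\psi'(d_{ij})(z_j-z_i)-\frac1{nh}\sum_k\Psi'(d_{ik})(z_k-z_i)H_i^{-1}\psi(d_{ij})\Big\},\tag{A.2}$$
and $\dot L=-2y^TAy$ with $A=(I-S)^T\dot S$. These formulas hold on a set $T'\subset T$ of full measure. We use them to define $\dot S$ and $A$ on all of $T$, with a fixed bounded, compactly supported version of $K'$. Under (D+) we take this version to have bounded variation.

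**Lemma A.1.** *Under (A)–(F), on $\Omega_n$, $H_i^{-1}=O(1)$, $S$ is $\mathcal B(1)$, and $S-S_0$, $\dot S$ and $A$ are $\mathcal B(\delta)$.*

**Proof.** Choose disjoint compact intervals $J_1,J_2\subset(0,\infty)$ of positive length such that $K\ge c$ on $\pm J_1$ and $\pm J_2$. For each $i$, one choice of sign puts both $U_i\pm hJ_1$ and $U_i\pm hJ_2$ inside $D$. Since $d_{ik}(t)=d_{ik}(0)+O(\delta)$, each of the corresponding intervals $\pm J_1,\pm J_2$ contains at least $cnh$ of the $d_{ik}(t)$. For $x$ in the first and $x'$ in the second,
$$(\alpha_0+\alpha_1x)^2+(\alpha_0+\alpha_1x')^2\ge c(\alpha_0^2+\alpha_1^2).$$
Thus $H_i\ge cI$. The other claims follow from (2.1) and (A.2), because $\psi$ and $\Psi$ are Lipschitz with bounded support. □

**Lemma A.2.** *Let $q\ge2$, and let $\|\cdot\|_q$ be the $L^q$ norm of a probability measure on $T$. Let $e_i$ be independent centred random variables with variances $\sigma_i^2$, and let $a_i,a_{ij}$ be bounded measurable functions on $T$. Then*
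$$\mathrm E\Big\|\sum_ia_ie_i\Big\|_q^2\le q\sum_i\sigma_i^2\|a_i\|_q^2,\qquad \mathrm E\Big\|\sum_{i\ne j}a_{ij}e_ie_j\Big\|_q^2\le2q^2\sum_{i\ne j}\sigma_i^2\sigma_j^2\|a_{ij}\|_q^2 .$$

**Proof.** Taylor's formula and Hölder's inequality give
$$\|x+w\|_q^2\le\|x\|_q^2+\ell_x(w)+(q-1)\|w\|_q^2,$$
where $\ell_x$ is a linear functional of norm $2\|x\|_q$ (Dümbgen et al., 2010, Lemma 2.4). For martingale differences $Y_j$ the linear term has mean zero, so $\mathrm E\|\sum_jY_j\|_q^2\le q\sum_j\mathrm E\|Y_j\|_q^2$. Taking $Y_j=a_je_j$ proves the first bound. For the second, take $Y_j=e_j\sum_{i<j}(a_{ij}+a_{ji})e_i$ and apply the first bound to the inner sum. □

Put $\xi_i=X_i-m(U_i)$ and $Z_n=n^{-1/2}\sum_i\varepsilon_ig'(U_i)\xi_i$. Then $\beta_0^TZ_n=0$, and $Z_n\to N(0,\sigma^2W)$ in distribution by the central limit theorem.

**Lemma A.3.** *Under (A)–(F) and (D+), the function*
$$R_n(t)=L(\beta_0+t/\sqrt n)-L(\beta_0)-t^TWt+2Z_n^Tt$$
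*has Lipschitz constant $o_p(1)$ on $T$.*

**Proof.** On $\Omega_n$ the function $R_n$ is Lipschitz, so it suffices to bound its partial derivatives on $T'$. We must show that
$$\sup_{t\in T'}\big|y^TAy-v^T(Z_n-Wt)\big|=o_p(1).\tag{A.3}$$

*Step 1: reduction to a finite set.* By (D+), there are $O(n^3)$ points $x$ that cut the line into open intervals on which $K'$ oscillates by at most $n^{-3}$. Partition $T$ according to the signs ($-$, $0$ or $+$) of the $O(n^5)$ affine functions $d_{ij}(t)-x$, and of those defining a coordinate grid of mesh $n^{-3}$. Since $N$ affine functions on $\mathbb R^p$ have $O(N^p)$ sign patterns, there are at most $n^C$ cells.

By (A.2), the entries of $A$ vary by $O(n^{-3})$ on each cell. The expression in (A.3) therefore varies by $O_p(1/n)$, uniformly over the cells. So we may replace $T'$ by a set $T''$ containing one point of $T'$ from each cell that meets it. This set depends only on the $X_i$.

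For the uniform measure on $T''$ and $q=\log n$, we have $\max_{T''}|\cdot|\le e^C\|\cdot\|_q$. We apply Lemma A.2 with this choice, conditionally on the $X_i$.

*Step 2: terms containing the link.* Let $\mathbf X$, $\mathbf m$ and $\Xi$ have rows $X_i^T$, $m(U_i)^T$ and $\xi_i^T$. Put
$$\mathbf g=(g(U_i))_i,\qquad G=\operatorname{diag}(g'(U_i)),\qquad V=G(I-S_0)\mathbf X .$$
The entries of $V$ are bounded. Differentiating (2.2) gives
$$\dot S\mathbf 1=0,\qquad \dot Su=n^{-1/2}(I-S)z .$$
For $|U_j-U_i|\le Ch$, condition (B) gives
$$g(U_j)-g(U_i)=g'(U_i)\big\{u_j-u_i-n^{-1/2}(X_j-X_i)^Tt\big\}+O(h^2).$$
Multiply by $S_{ij}$, or by $\dot S_{ij}$, and sum over $j$. By Lemma A.1 and $\sqrt nh^2\to0$,
$$\sqrt n(I-S)\mathbf g=-Vt+o(1),\qquad \sqrt n\,\dot S\mathbf g=Vv+O(\delta).$$
Consequently,
$$\mathbf g^TA\mathbf g=-n^{-1}t^TV^TVv+o(1),\qquad \sqrt n(A+A^T)\mathbf g=(I-S_0)^TVv+O(\delta).\tag{A.4}$$

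Let $\omega_i$ be the oscillation of $m$ on $[U_i-Ch,U_i+Ch]\cap D$. By (A.1), $\sum_i\omega_i\le Cnh$. Since $S_0\mathbf 1=\mathbf 1$, it follows that $\|(I-S_0)\mathbf m\|_F^2\le C\sum_i\omega_i^2=O(nh)$. Given the $U_i$, the $\xi_i$ are independent, centred and bounded, so $\|S_0\Xi\|_F^2$ and $\|S_0^TG\Xi\|_F^2$ have conditional mean $O(1/h)$. As $\mathbf X=\mathbf m+\Xi$ and $S_0$ has bounded operator norm,
$$\|V-G\Xi\|_F^2=o_p(n),\qquad \|(I-S_0)^TV-G\Xi\|_F^2=o_p(n).$$

The first relation and the law of large numbers give $V^TV/n\to W$ in probability. The second gives $n^{-1/2}\varepsilon^T(I-S_0)^TVv=v^TZ_n+o_p(1)$, on taking the variance given the $X_i$. By Lemma A.2, the inner product of $n^{-1/2}\varepsilon$ with the $O(\delta)$ remainder in (A.4) is $O_p(\delta\sqrt{\log n})$ uniformly on $T''$. Hence, uniformly on $T''$,
$$y^TAy=v^T(Z_n-Wt)+\varepsilon^TA\varepsilon+o_p(1).\tag{A.5}$$

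*Step 3: the quadratic form at $t=0$.* Insert (A.2) into $\operatorname{tr}A=\sum_{i,j}(I-S)_{ij}\dot S_{ij}$. The first term in the braces of (A.2) vanishes for $j=i$. Therefore
$$\operatorname{tr}A_0=\sum_{i,k}c_{ik}(z_k-z_i),\qquad |c_{ik}|\le\frac{C\delta}{(nh)^2}I(|U_i-U_k|\le Ch),\tag{A.6}$$
where the $c_{ik}$ depend only on $U_1,\dots,U_n$.

Write $z_i=v^Tm(U_i)+v^T\xi_i$. The first part contributes at most $C\delta(nh)^{-1}\sum_i\omega_i=O(\delta)$. The second contributes a combination of the $v^T\xi_i$ with coefficients $O(\delta/(nh))$, which has conditional mean zero and variance $O(\delta^4)$. Thus $\operatorname{tr}A_0=o_p(1)$.

Given the $X_i$, the form $\varepsilon^TA_0\varepsilon$ has mean $\sigma^2\operatorname{tr}A_0$ and variance at most
$$2\sigma^4\|A_0\|_F^2+\sum_i(A_0)_{ii}^2\,\mathrm E(\varepsilon_i^4|X_i)=O_p(\delta^2/h).$$
So $\varepsilon^TA_0\varepsilon=o_p(1)$.

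*Step 4: its increments.* Let $\kappa_{ij}=\sup_T|K'(d_{ij}(t))-K'(d_{ij}(0))|$. These numbers are bounded, and vanish if $i=j$ or $|U_i-U_j|>Ch$. Apply (A.1) to $u\mapsto K'(\pm(u-U_i)/h)$ with $r=Cn^{-1/2}$. It shows that the row and column sums of $(\kappa_{ij})$ are $O(\sqrt n)=O(nh\delta)$. By (A.2), the entries of $\dot S-\dot S_0$ are therefore bounded by
$$\Delta_{ij}=\frac{C\delta}{nh}\big\{\kappa_{ij}+\delta I(|U_i-U_j|\le Ch)\big\}.$$

The column sums of $(\Delta_{ij})$ are $O(\delta^2)$, so $S_0^T(\dot S-\dot S_0)$ is $\mathcal B(\delta^2)$. So is $(S-S_0)^T\dot S$. After enlarging $C$, the $\Delta_{ij}$ thus also bound the entries of
$$A-A_0=(\dot S-\dot S_0)-S_0^T(\dot S-\dot S_0)-(S-S_0)^T\dot S .$$
Moreover,
$$\sum_i\Delta_{ii}=O(\delta^2/h),\qquad \sum_{i,j}\Delta_{ij}^2=O(\delta^3/h).$$

The diagonal part of $\varepsilon^T(A-A_0)\varepsilon$ is bounded by $\sum_i\Delta_{ii}\varepsilon_i^2=O_p(\delta^2/h)$. By Lemma A.2, the off-diagonal part is $O_p\{(\delta^3/h)^{1/2}\log n\}$ uniformly on $T''$. Both are $o_p(1)$, since $\delta^2/h\to0$ and $\delta\log^2n\to0$. Together with Step 3 and (A.5), this proves (A.3). □

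### A.1. Proof of Theorem 3.1

Put
$$\zeta=Z_n-\tfrac12\sqrt n\,(b^T,0)^T,\qquad \Lambda(t)=n\sum_{j>s}p_{\lambda_n}(|t_j|/\sqrt n).$$
Then $\zeta=O_p(1)$ and $\Lambda\ge0$. Lemma A.3 and (G) give
$$F(t):=Q(\beta_0+t/\sqrt n)-Q(\beta_0)=t^TWt-2\zeta^Tt+\Lambda(t)+R(t),\tag{A.7}$$
where $R(0)=0$ and $R$ has Lipschitz constant $o_p(1)$ on each fixed ball.

Choose $M_n\to\infty$ so slowly that $M_n\le\sqrt n$, $\sup_{\|t\|\le M_n}|R|=o_p(1)$, and $F$ is continuous on this ball with probability tending to one. Let $\hat t$ minimize $F$ on the compact cap
$$\{t:\|t\|\le M_n,\ \|\beta_0+t/\sqrt n\|=1\}.$$
On the cap, $|\beta_0^Tt|=\|t\|^2/(2\sqrt n)\le\|t\|/2$, so $t^TWt\ge c\|t\|^2$ by (C). Hence
$$0\ge F(\hat t)\ge c\|\hat t\|^2-2\|\zeta\|\,\|\hat t\|-o_p(1),$$
and $\hat t=O_p(1)$. In particular $\|\hat t\|<M_n$ with probability tending to one, and then $\beta_0+\hat t/\sqrt n$ is a local minimizer. □

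### A.2. Proof of Lemma 3.1

On the ball of radius $M+1$, the function $F-\Lambda$ has a Lipschitz constant $C_n=O_p(1)$. Take a unit vector $\beta=\beta_0+t/\sqrt n$ with $\|t\|\le M$ and $t_j\ne0$ for some $j>s$. Decrease $|t_j|$ by a small $\eta>0$, and increase $\beta_1$ so that $\beta_1^2+\beta_j^2$ is unchanged. This keeps $\beta$ on the sphere and moves $t$ by at most $2\eta$.

By (H), $F$ changes by at most $(2C_n-c\sqrt n\lambda_n)\eta$. The factor in parentheses does not depend on $t$, and it is negative with probability tending to one. On that event no such $\beta$ is a local minimizer. □

### A.3. Proof of Theorem 3.2

Since $\hat t=\sqrt n(\hat\beta-\beta_0)=O_p(1)$, part (a) follows from Lemma 3.1.

Suppose that $\hat\beta^{(2)}=0$, and let $w\in\mathbb R^s$ be a unit vector orthogonal to $\hat\beta^{(1)}$. On the great circle through $\hat\beta$ with tangent $(w^T,0)^T$ we have $\Lambda=0$. By (A.7) and local minimality in both directions, $2|w^T(W_0\hat t^{(1)}-\zeta^{(1)})|$ is at most the Lipschitz constant of $R$ near $\hat t$. Thus
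$$\big(I-\hat\beta^{(1)}\hat\beta^{(1)T}\big)\big(W_0\hat t^{(1)}-\zeta^{(1)}\big)=o_p(1).$$
The first factor tends to $P$ and the second is $O_p(1)$. Since $PW_0=W_0$ and $PZ_n^{(1)}=Z_n^{(1)}$,
$$W_0\hat t^{(1)}=P\zeta^{(1)}+o_p(1)=Z_n^{(1)}-\tfrac12\sqrt n\,Pb+o_p(1).\tag{A.8}$$
Finally, $\Sigma\hat t^{(1)}=o_p(1)$ by (G), and $Z_n^{(1)}\to N(0,\sigma^2W_0)$ in distribution. This proves (b). □

## Appendix B. Kernels without condition (D+)

### B.1. Proof of Proposition 3.1

Use Lemma A.2 with normalized Lebesgue measure on $T$ and a fixed $q>\max(p,2)$. Step 2 above then gives (A.5) with a remainder that is $o_p(1)$ in $L^q$. Next,
$$\varepsilon^TA\varepsilon=\sum_{i\ne j}A_{ij}\varepsilon_i\varepsilon_j+\sum_iA_{ii}(\varepsilon_i^2-\sigma^2)+\sigma^2\operatorname{tr}A .$$
By Lemmas A.1 and A.2, the two sums have $L^q$ norm $O_p(\delta/\sqrt h)$.

For fixed $t$, the representation (A.6) holds for $\operatorname{tr}A$, with $u_i$ in place of $U_i$. Consider the event that its coefficient bound holds and that every interval of length $h$ contains at most $Cnh$ of the $u_i$. This event contains $\Omega_n$ and depends only on the $u_i$. Condition on the $u_i$ and repeat Step 3 with $m_\beta$ in place of $m$, using Hoeffding's inequality for the centred sum. This gives $\mathrm E\{|\operatorname{tr}A|^qI(\Omega_n)\}\le C\delta^q$, uniformly in $t$.

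Integrating over $t$, we conclude that $\|\nabla R_n\|_q=o_p(1)$. Morrey's inequality states that $\sup_T|\varphi-\varphi(0)|\le C\|\nabla\varphi\|_q$ for Lipschitz $\varphi$ and $q>p$ (Evans, 2010, Section 5.6). So (A.7) holds with $\sup_T|R|=o_p(1)$. This and continuity are all that Section A.1 needs to produce the cap minimizer $\hat t=O_p(1)$.

The inequality $F(\hat t)\le0$ gives $\Lambda(\hat t)=O_p(1)$, so $\hat t^{(2)}=o_p(1)$ by (H). Put $\tau=W_0^-\zeta^{(1)}$. By (C), $\tau$ is orthogonal to $\beta_0^{(1)}$ and $W_0\tau=P\zeta^{(1)}$. The point $(\tau^T,0)^T$ is within $O_p(n^{-1/2})$ of a point of the cap at which $\Lambda=0$. Compare $F$ there with $F(\hat t)$, using $\Lambda\ge0$ and $\beta_0^T\hat t=o_p(1)$. We obtain
$$(\hat t^{(1)}-\tau)^TW_0(\hat t^{(1)}-\tau)\le o_p(1).$$
This gives (A.8), and hence the normal limit. □

### B.2. Proof of Proposition 3.2

Write $X_i=(U_i,z_i)^T$, and let $Q_K(\theta)$ be the criterion at $(\cos\theta,\sin\theta)^T$ with kernel $K$. Multiplying $K$ by a constant does not change $Q_K$, so we normalize only at the end. Fix a smooth $K_0$ satisfying (D). Every kernel below is $K_0$ times a positive continuous even function. On $\Omega_n$ the $H_i$ are therefore nonsingular for $0\le\theta\le n^{-1/2}$, and $Q_K(\theta)$ is continuous in $\theta$ and, for the uniform norm, in $K$.

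Let $E_n(K)$ be the event that $\Omega_n$ holds and
$$Q_K(\theta)<\min\{Q_K(\theta_1),Q_K(\theta_2)\}\quad\text{for some }0<\theta_1<\theta<\theta_2<n^{-1/2}.$$
On this event there is a local minimizer in $(0,n^{-1/2})$.

*Step 1: one oscillation.* For smooth $K$ and $\alpha>0$, put $K^\omega(x)=K(x)\exp\{\alpha\omega^{-1}\cos\omega x\}$. We claim that
$$\lim_{n\to\infty}\liminf_{\omega\to\infty}\Pr\{E_n(K^\omega)\}=1.\tag{B.1}$$

At $\theta=0$ and with kernel $K$, let $S$ be the smoother matrix, and let $r_{ij}$ be the residual of $y_j$ from the line fitted at $U_i$. By the normal equations, the derivative of $L$ with respect to the logarithm of the weight $K(d_{ij})$ is $-2r_{ii}S_{ij}r_{ij}$. Also $K^\omega=K+O(1/\omega)$ and $(K^\omega)'=K'-\alpha K\sin\omega x+O(1/\omega)$. Hence, for fixed data, as $\omega\to\infty$ and uniformly for bounded $\tau>0$,
$$Q'_{K^\omega}(\tau/\omega)=Q_K'(0+)+\frac{2\alpha}h\Phi(\phi)+o(1),\tag{B.2}$$
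where $\phi_i=(\omega U_i+\tau z_i)/h$ and
$$\Phi(\phi)=\sum_{i,j}r_{ii}S_{ij}r_{ij}(z_j-z_i)\sin(\phi_j-\phi_i).$$
By Lemma A.3, $Q_K'(0+)=O_p(\sqrt n)+n\lambda_n=o_p(n)$.

Take $\phi_i^*=z_i+\pi I(\varepsilon_i=-1)$. Since $g$ is linear, for $|U_i-U_j|\le Ch$ the difference $r_{ij}-\varepsilon_j$ is a sum of $O(nh)$ random signs with weights $O(1/(nh))$. By Hoeffding's inequality these differences are uniformly $o_p(1)$. Thus
$$\Phi(\phi^*)=\sum_{i,j}S_{ij}w_{ij}+o_p(n),\qquad w_{ij}=(z_j-z_i)\sin(z_j-z_i).$$

Given the $U_i$, the last sum has variance $O(n)$, because terms with disjoint indices are independent. For $i\ne j$, the conditional mean of $w_{ij}$ is $\bar w(U_i,U_j)$, where $\bar w$ is continuous on $[-1,1]^2$ and $\bar w(u,u)>0$ for $|u|<1$. Indeed, $z_i=(1-U_i^2)^{1/2}\cos\Theta_i$ with an independent uniform angle $\Theta_i$, and $x\sin x>0$ for $0<|x|\le2$. Since $S$ is $\mathcal B(1)$ and $S\mathbf 1=\mathbf 1$, we get $\Phi(\phi^*)/n\to\mathrm E\bar w(U,U)>0$ in probability. So, with probability tending to one,
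$$2\alpha h^{-1}\Phi(\phi^*)>|Q_K'(0+)|.$$

Almost surely the $z_i$ are linearly independent over the rationals. By Kronecker's theorem, $\{\tau z/h:\tau>0\}$ is then dense in $(\mathbb R/2\pi\mathbb Z)^n$. By compactness, for each $\eta>0$ some segment $0<\tau<\ell$ is $\eta$-dense, and so is every translate of it. For every $\omega$ we can therefore choose $\tau_1\in(0,\ell)$ and $\tau_2\in(\ell,2\ell)$ at which $\phi$ is within $\eta$ of $-\phi^*$ and of $\phi^*$, respectively. Since $\Phi$ is odd, (B.2) gives
$$Q'_{K^\omega}(\tau_1/\omega)<0<Q'_{K^\omega}(\tau_2/\omega)$$
for small $\eta$ and all large $\omega$. Then $E_n(K^\omega)$ occurs, and Fatou's lemma gives (B.1).

*Step 2: a single kernel.* Given $K_{k-1}$, apply (B.1) with $\alpha=2^{-k}$. Choose $n_k>n_{k-1}$ and then $\omega_k\ge1$ so that $K_k=K_{k-1}^{\omega_k}$ satisfies $\Pr\{E_{n_k}(K_k)\}>1-1/k$. The inequalities defining $E_n$ are strict. By Fatou's lemma, the same probability bound therefore holds for all our kernels within some uniform distance $\rho_k>0$ of $K_k$.

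At each stage we may take $\omega_k$ so large that also $\|K_k-K_{k-1}\|_\infty\le2^{-k}\rho_l$ for all $l<k$. The limit
$$K(x)=K_0(x)\exp\Big\{\sum_{k\ge1}2^{-k}\omega_k^{-1}\cos\omega_kx\Big\}$$
is then within $\rho_k$ of every $K_k$, so $\Pr\{E_{n_k}(K)\}\to1$. It is continuously differentiable because the differentiated series converges uniformly. After normalization it satisfies (D). □
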